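# A Zero–One Law for Parallel Online Learning and Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Keywords:** online learning, mirror descent, parallel computing, circuit depth

## Abstract

We ask how much online learning can gain from parallel computing when the agents may share all their data and read the code of their losses. For Lipschitz convex losses, mini-batch mirror descent attains regret $R$ on $T$ examples in about $(T/R)^2$ sequential steps. We prove that any algorithm with this regret can evaluate arbitrary Boolean circuits of that depth. The same holds with $T/R$ steps for strongly convex losses and $(T/R)^{1/2}$ steps for smooth losses. A zero–one law follows. Either all these exponents are optimal among algorithms with polynomially many processors, or every polynomial-time problem can be solved in parallel time $n^\eta$ for every $\eta>0$. The lower bounds extend to offline gradient descent, Nesterov's accelerated method and nonconvex training.

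## 1. Introduction

An online learner uses each example to update the model that will meet the next one. Ouyang and Gray (2011) asked whether this process can be parallelized to a significant degree, and called for a theory that establishes or excludes the possibility. Their distributed mirror descent is $N$ times faster with $N$ agents, at the price of a factor $\sqrt N$ in the total regret. They suggested that a tighter bound might exist.

The question can also be asked about computation itself: is there any parallel program that avoids this price? The known tight lower bounds do not say. They withhold information, either by hiding concurrent examples or by allowing only oracle access to the loss. A real learner can share its examples and inspect its loss, and this can help enormously. Exponential weights on linear losses is a prefix sum, and the quadratics used in classical lower bounds can be minimized in polylogarithmic parallel time (Csanky, 1976).

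In this paper we give the learner all this information and determine the tradeoff between regret and parallel time. Table 1 lists the four classes of convex losses that we treat.

**Table 1.** Regret $T^\rho$ takes parallel time $T^{\kappa(1-\rho)}$.

| Class | Feasible set $\mathcal W$ | Convex losses | $\kappa$ | Range of $\rho$ |
|---|---|---|---|---|
| Euclidean | unit ball | subgradients of $\ell_2$ norm $\le1$ | $2$ | $[1/2,1)$ |
| Simplex | probability simplex | subgradients of $\ell_\infty$ norm $\le1$ | $2$ | $[1/2,1)$ |
| Strongly convex | unit ball | Euclidean, $\frac12$-strongly convex | $1$ | $[0,1)$ |
| Smooth | unit ball | Euclidean, $1$-Lipschitz gradient | $1/2$ | $[1/2,1)$ |

Our main result, Theorem 4.2, says that an exponent in this table can be improved **if and only if** all of $\mathsf P$ has polynomial-size circuits of depth $n^\eta$ for every $\eta>0$. The equivalence is unconditional. Reading it as a lower bound requires the assumption that some problem in $\mathsf P$ needs polynomial depth. This is stronger than $\mathsf P\ne\mathsf{NC}$, but the equivalence shows that it is necessary.

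### 1.1 Related Work

Mini-batch online learning was analyzed by Dekel et al. (2012). The factor $\sqrt N$ is unavoidable when adversarial feedback is delayed by $N$ rounds (Weinberger and Ordentlich, 2002), but that argument fails once examples are shared. Parallel oracle lower bounds were introduced by Nemirovski (1994) and developed by Balkanski and Singer (2018), Diakonikolas and Guzmán (2019), and Bubeck et al. (2019). Faster methods exist in moderate dimension (Bubeck et al., 2019; Jambulapati et al., 2024) and for structured losses (Nesterov, 2005; Long and Servedio, 2013).

For explicitly given problems, $\mathsf P$-hardness is known for several versions of linear programming (Dobkin et al., 1979; Trevisan and Xhafa, 1998; Kalai et al., 2016). Hardness is also known for predicting the trajectory of online gradient descent (Chatziafratis et al., 2019) and for nonconvex optimization at exponentially small error (Hubáček and Yogev, 2017; Fearnley et al., 2021). To our knowledge, no earlier result gives the tight dependence of parallel time on regret or accuracy for algorithms that read the loss.

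We combine several earlier ideas. Our outer function is Nemirovski's, smoothed in the spirit of Guzmán and Nemirovski (2015). Our chains are the verifiable lines of Abbott et al. (2004) and Bitansky et al. (2015). Dobzinski and Vondrák (2012) used list decoding to turn oracle bounds for submodular optimization into computational hardness. Reductions that preserve polynomial speedups were studied by Condon (1994). The new step is a convex loss that can be evaluated everywhere in polylogarithmic depth, although its approximate minimizers reveal a computation as long as the oracle lower bound.

## 2. Setup and the Reveal Meta-Algorithm

Circuits are Boolean with fan-in two, and circuit families are logspace-uniform. Depth measures parallel time. *In $\mathsf{NC}$* means with polynomial size and polylogarithmic depth.

A stream consists of losses $f_1,\dots,f_T$ on $\mathcal W\subset\mathbb R^d$ from one class of Table 1. Each loss is given by a **program**. This is a circuit that maps every $w\in\mathcal W\cap2^{-b}\mathbb Z^d$ to $f(w)$ and a subgradient obeying the bound in the table, with error at most $2^{-b}$ per coordinate.

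Let $n\ge\max(T,d,b)$ be the length of the whole input. We require $b\ge c_0\log(2dT)$ and program depth at most $\log^{c_0}n$, where $c_0$ is any sufficiently large constant. Thus a single gradient is fast to compute.

A **parallel learner** is a circuit family of size $\mathrm{poly}(n)$ that outputs dyadic points $w_1,\dots,w_T\in\mathcal W$. The point $w_t$ may depend only on the size parameters and the first $t-1$ programs. The regret is
$$R(T)=\sum_{t=1}^Tf_t(w_t)-\min_{w\in\mathcal W}\sum_{t=1}^Tf_t(w).$$
This covers polynomially many agents with any communication pattern. Here $T$ counts the examples of all agents together.

**Definition 2.1.** A pair $(\rho,\delta)$ with $\delta\geq0$ is *achievable* if, for every $\eta>0$, some parallel learner has depth $O(T^\delta n^\eta)$ and regret $O(T^\rho n^\eta)$ on every stream in the class.

We will hide a sequential computation in a loss.

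**Definition 2.2.** A *chain* is a sequence $\sigma_1,\dots,\sigma_m\in\{0,1\}^\ell$ together with two circuits. The circuit $\mathsf{Check}(i,\sigma)$ accepts exactly when $\sigma=\sigma_i$. The circuit $\mathsf{Next}(i,\sigma_{i-1})$ outputs $\sigma_i$, where $\sigma_0=0^\ell$.

We encode the strings with the Reed–Solomon code concatenated with the Hadamard code. The decoder is that of Sudan (1997) and Sudan et al. (2001). We prove the parallel version that we need.

**Lemma 2.3.** Let $1/\theta$ be a positive integer. There is a map $c:\{0,1\}^\ell\to\{\pm1\}^M$, where $M=\mathrm{poly}(\ell/\theta)$ is a power of four, for which the following tasks are in $\mathsf{NC}$:

- computing $c(\sigma)$;
- given a dyadic $u\in\mathbb R^M$ with $\|u\|_2^2\le M$, listing all $\sigma$ with $|\langle c(\sigma),u\rangle|\ge\theta M$.

*Proof.* Let $Q$ be the least power of four exceeding $64\ell^2/\theta^6$, and take a prime $q\in(Q,2Q)$. Let $P_\sigma\in\mathbb F_q[X]$ be the polynomial of degree less than $\ell$ with coefficients $\sigma$. Write $H_y$ for row $y$ of the Walsh–Hadamard matrix of order $4Q$. Define $c(\sigma)$ as the concatenation of $H_{P_\sigma(r)}$ over $r=0,\dots,Q-1$. Then $M=4Q^2$, and encoding is in $\mathsf{NC}$.

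Split $u$ into the corresponding blocks $u_r$, and put $\hat u(r,y)=\langle H_y,u_r\rangle/(4Q)$. Then
$$\sum_{r,y}\hat u(r,y)^2\le Q,\qquad\frac{\langle c(\sigma),u\rangle}{M}=\frac1Q\sum_r\hat u(r,P_\sigma(r)).$$
Hence the set $Z=\{(r,y):y<q,\ |\hat u(r,y)|\ge\theta/2\}$ has at most $4Q/\theta^2$ elements.

Suppose $\sigma$ belongs in the list, and the graph of $P_\sigma$ meets $Z$ in $A$ points. Cauchy–Schwarz gives $\theta Q\le\theta Q/2+\sqrt{AQ}$, so $A\ge\theta^2Q/4$.

Let $D=2\sqrt Q/\theta$. Since $(D+1)^2>|Z|$, some nonzero $\Gamma\in\mathbb F_q[X,Y]$ of degree at most $D$ in each variable vanishes on $Z$. It can be found in $\mathsf{NC}$ by linear algebra (Borodin et al., 1982; Mulmuley, 1987). The polynomial $\Gamma(X,P_\sigma(X))$ has degree at most $D\ell<\theta^2Q/4\le A$. It is therefore zero.

Let $e\le D<q$ be the multiplicity of the factor $Y-P_\sigma(X)$ in $\Gamma$. Then $P_\sigma$ is a root of $\partial_Y^{e-1}\Gamma$. Moreover, $(\partial_Y^e\Gamma)(X,P_\sigma(X))$ is a nonzero polynomial of degree less than $q$, so it is nonzero at some $r\in\mathbb F_q$. Newton iteration for $\partial_Y^{e-1}\Gamma$, started at $y=P_\sigma(r)$, recovers $P_\sigma$ modulo $(X-r)^\ell$ in $\lceil\log_2\ell\rceil$ steps. This determines $P_\sigma$.

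Each step is truncated power-series arithmetic and is in $\mathsf{NC}$. Try all triples $(e,r,y)$ in parallel, and keep the candidates that have binary coefficients and the required correlation. ∎

Fix a chain whose length $m$ is a power of four, and a number $\gamma<1$ that is a power of two. Apply Lemma 2.3 with $\theta=\gamma/(8m)$. Let $\chi_i\in\{\pm1\}^{4m}$ consist of the $i$th Walsh–Hadamard row of order $2m$ followed by its negative. Define
$$v_i=c(\sigma_i)\otimes\chi_i\in\{\pm1\}^d,\qquad d=4mM.$$
We write $\mathbb E$ for the average of the coordinates of a vector, and multiply vectors coordinatewise. The choice of the $\chi_i$ gives, for all $i,j,k$,
$$\mathbb E[v_i]=0,\qquad\mathbb E[v_iv_j]=\mathbf 1_{i=j},\qquad\mathbb E[v_iv_jv_k]=0.\tag{1}$$
For $u\in\mathbb R^d$, put
$$a_i(u)=\mathbb E[v_iu],\qquad g_i(u)=-a_i(u)-i\gamma,\qquad h(u)=\max_{i\le m}g_i(u).$$
Call $i$ **visible** at $u$ if $|a_i(u)|\ge\gamma/4$.

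The function $h$ depends on the whole chain. The following procedure finds the part that matters at $u$, while advancing the chain by at most one step.

> **Algorithm 1: Reveal**, for dyadic $u$ with $\mathbb E[u^2]\le4m^2$
>
> 1. For every $i$ in parallel, form $u^{(i)}\in\mathbb R^M$ with entries $u^{(i)}_p=\frac1{8m^2}\sum_{k=1}^{4m}u_{p,k}\,\chi_i(k)$.
> 2. Decode each $u^{(i)}$ by Lemma 2.3. Run $\mathsf{Check}(i,\cdot)$ on its list, and keep the accepted string if there is one.
> 3. Let $j$ be the first index with no accepted string. If it exists, compute $\sigma_j=\mathsf{Next}(j,\sigma_{j-1})$.
> 4. Return the set $J$ of indices whose strings are now known, with $\sigma_i$ and $v_i$ for $i\in J$.

**Lemma 2.4.** Step 2 recovers $\sigma_i$ exactly for the visible indices. Moreover:

1. Every $i\notin J$ satisfies $g_i(u)<g_j(u)-\gamma/2$.
2. If $h(u)\le-(m+1)\gamma$, then every index is visible.

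*Proof.* Cauchy–Schwarz gives $\|u^{(i)}\|_2^2\le M\,\mathbb E[u^2]/(4m^2)\le M$. Also $\langle c(\sigma_i),u^{(i)}\rangle/M=a_i(u)/(2m)$. So $\sigma_i$ is listed exactly when $i$ is visible, and no other string passes the check.

If $i\notin J$, then $i>j$ and both indices are invisible. Therefore
$$g_j(u)-g_i(u)>(i-j)\gamma-\gamma/2\ge\gamma/2.$$
Finally, $h(u)\le-(m+1)\gamma$ implies $a_i(u)\ge(m+1-i)\gamma\ge\gamma$ for every $i$. ∎

## 3. Hard Losses for Online Mirror Descent

We now derive a loss in each class from the meta-algorithm.

**Theorem 3.1.** Fix a class of Table 1 and a chain whose length $m$ is a power of four. There is a loss $f$ in that class, in dimension $\mathrm{poly}(m,\ell)$, with the following properties.

1. For every precision $b$, the loss has a program of size $|\mathsf{Next}|+\mathrm{poly}(m,\ell,b)\,|\mathsf{Check}|$ and depth
$$\mathrm{depth}(\mathsf{Next})+\mathrm{depth}(\mathsf{Check})+\mathrm{polylog}(m\ell b).$$
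The program can be constructed from the two circuits in logarithmic space.
2. From any dyadic $w\in\mathcal W$ with
$$f(w)\le\min_{\mathcal W}f+\tfrac1{32}m^{-1/\kappa},\tag{2}$$
one call to Reveal recovers the whole chain.

*Proof.* Put $z=m^{-1/2}\sum_iv_i$. By (1),
$$\mathbb E[z]=0,\quad\mathbb E[z^2]=1,\quad\mathbb E[v_iz]=m^{-1/2},\quad\mathbb E[v_iz^2]=0,\quad\|z\|_\infty\le\sqrt m.\tag{3}$$
In each case, the program will consist of one call to Reveal and arithmetic in $\mathsf{NC}$. This gives the first property. For the second, we verify the hypothesis of Lemma 2.4(2). We take $\gamma=1/(8m^{3/2})$ unless stated otherwise, so that $(m+1)\gamma\le1/(4\sqrt m)$.

**Euclidean losses.** Let $u=\sqrt d\,w$ and $f(w)=h(u)$. Here $\mathbb E[u^2]\le1$, so Reveal applies. The vectors $v_i/\sqrt d$ are orthonormal, so $f$ is a maximum of affine functions with unit gradients. By Lemma 2.4(1), the maximum is attained in $J$. This supplies the value and a subgradient.

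By (3), the point $z/\sqrt d$ is feasible and has loss at most $-1/\sqrt m$. Hence (2) implies $h(u)\le-1/(2\sqrt m)$.

**Simplex losses.** A point near a vertex of the simplex is correlated with every codeword, so it cannot be decoded. We clip the large coordinates and add a penalty that restores convexity. Let $u=dw$, let $\bar u=\min(u,2m)$ coordinatewise, and set
$$f(w)=h(\bar u)+\mathbb E[(u-2m)_+].$$
For $s\in\{\pm1\}$, the function $\psi_s(x)=-s\min(x,2m)+(x-2m)_+$ has slope $-s$ followed by slope $1$. It is convex and $1$-Lipschitz. Since
$$f(w)=\max_i\Big[\frac1d\sum_{p=1}^d\psi_{v_i(p)}(dw_p)-i\gamma\Big],$$
the loss is convex and has subgradients of $\ell_\infty$ norm at most one. We have $\mathbb E[\bar u^2]\le4m^2$, and Reveal on $\bar u$ finds a maximizing index.

Take $u^*=(1+z)^2/2$. By (3), we have $0\le u^*\le2m$, $\mathbb E[u^*]=1$ and $a_i(u^*)=1/\sqrt m$. Thus $u^*/d$ is in the simplex and has loss at most $-1/\sqrt m$. Hence (2) implies $h(\bar u)\le f(w)\le-1/(2\sqrt m)$.

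**Strongly convex losses.** Take $\gamma=1/(8m^2)$, $u=\sqrt d\,w$, and
$$f(w)=\tfrac12h(u)+\tfrac14\|w\|_2^2.$$
This loss is in the class and is evaluated as in the Euclidean case. At $z/\sqrt{dm}$, its value is at most $-\frac1{2m}+\frac1{4m}=-\frac1{4m}$. Hence (2) implies
$$h(u)\le2f(w)\le-\tfrac1{4m}\le-(m+1)\gamma.$$

**Smooth losses.** Let $u=\sqrt d\,w$ and $f(w)=\frac\gamma2\tilde h(u)$, where
$$\tilde h(u)=\max_{\pi\ge0,\ \sum_i\pi_i=1}\Big[\sum_i\pi_ig_i(u)-\frac\gamma4\|\pi\|_2^2\Big].$$
The subtracted term is $(\gamma/2)$-strongly convex, and the gradients of the $g_i$ with respect to $w$ are orthonormal. By conjugate duality, $w\mapsto\tilde h(\sqrt d\,w)$ has a $(2/\gamma)$-Lipschitz gradient. This gradient is $-\sum_i\pi_iv_i/\sqrt d$ at the maximizer $\pi$, and has norm at most one. So $f$ is in the class.

The maximizer is $\pi_i=\frac2\gamma(g_i(u)-\tau)_+$, where $\tau$ makes the sum equal to one. If the index $j$ exists, then $\pi_j\le1$ gives $\tau\ge g_j(u)-\gamma/2$. By Lemma 2.4(1), $\pi$ is supported on $J$. It can therefore be computed from the output of Reveal by sorting and prefix sums.

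Finally, $h-\gamma/4\le\tilde h\le h$. The tolerance in (2) equals $\frac\gamma2\cdot\frac1{2\sqrt m}$. Comparison with $z/\sqrt d$ gives $\tilde h(u)\le-1/(2\sqrt m)$, and hence $h(u)\le-1/(4\sqrt m)$. ∎

These programs contain no secret, and they are correct at every feasible grid point. They are fast because a late string of the chain affects the loss only at points that already encode that string or its predecessor.

## 4. The Limit of Parallel Speedups

We first record the upper bounds, which follow from standard methods.

**Proposition 4.1.** For every class and every rational $\rho$ in its range, $(\rho,\kappa(1-\rho))$ is achievable. The factors $n^\eta$ can be replaced by $\mathrm{polylog}(n)$.

*Proof.* For the first three classes, divide the stream into batches of $N$ losses. Play one point throughout each batch, and update with the average subgradient. An update is in $\mathsf{NC}$, so the depth is $\lceil T/N\rceil\,\mathrm{polylog}(n)$. The standard regret bounds (Hazan, 2016), applied to the averaged losses, give:

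- $O(\sqrt{NT})$ for online gradient descent;
- $O(\sqrt{NT\log d})$ for exponentiated gradient;
- $O(N\log(2T))$ for strongly convex gradient descent.

Take $N=\lceil T^{2\rho-1}\rceil$ in the first two cases and $N=\lceil T^\rho\rceil$ in the third.

For smooth losses, follow the regularized leader
$$w_t=\arg\min_{w\in\mathcal W}\ \sum_{s<t}f_s(w)+\tfrac12T^\rho\|w\|_2^2.$$
Its regret is $O(T^\rho+T^{1-\rho})=O(T^\rho)$. These $T$ problems can be solved simultaneously, and each has condition number at most $1+T^{1-\rho}$. The accelerated method of Nesterov (2005), with restarts, reaches distance $1/T$ from each solution in $O(T^{(1-\rho)/2}\log(2T))$ steps. This approximation adds at most one to the regret.

Rounding adds $\mathrm{poly}(d,T)2^{-b}$ to the one-step inequalities of these methods. For the accelerated method, see Devolder et al. (2014). The total effect is negligible when $c_0$ is large. ∎

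**Theorem 4.2 (Zero–one law).** Fix a class of Table 1 and a rational $\rho$ in its range. The following are equivalent.

**(a)** The pair $(\rho,\delta)$ is achievable for some $\delta<\kappa(1-\rho)$.

**(b)** The pair $(\rho,0)$ is achievable.

**(c)** For every $\eta>0$, every language in $\mathsf P$ has polynomial-size circuits of depth $O(k^\eta)$ on inputs of length $k$.

*Proof.* Clearly (b) implies (a).

Assume (c). The learner of Proposition 4.1 runs in polynomial time, so computing a specified bit of its output is a problem in $\mathsf P$. Compute all the bits in parallel with the circuits from (c). The output is unchanged, so (b) holds.

Now assume (a), and put $\beta=\delta/(\kappa(1-\rho))<1$. Let $L\in\mathsf P$ have polynomial-size circuits of depth $O(k^\alpha)$, with $\alpha>0$ rational. We show that, for every rational $\zeta>0$, it also has polynomial-size circuits of depth $O(k^{\beta\alpha+3\zeta})$.

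*From a circuit to a chain.* Let the circuit for length $k$ have $S$ gates. Choose a power of four $m=\Theta(k^\alpha)$ that is at least its depth. For an input $x$, let $\Phi_x:\{0,1\}^S\to\{0,1\}^S$ update all gates at once, using $x$ and the current values of their predecessors. Put $s_0=0^S$ and $s_i=\Phi_x(s_{i-1})$. By induction on depth, $s_m$ holds the correct value of every gate.

Let $\sigma_i$ be $(s_1,\dots,s_i)$, padded with zeros to length $\ell=mS$. The circuit $\mathsf{Check}$ tests all $i$ transitions and the padding in parallel. The circuit $\mathsf{Next}$ appends one state. Both have polynomial size and depth $O(\log k)$.

Theorem 3.1 now gives a loss $f_x$ whose program has polynomial size and polylogarithmic depth. The input $x$ enters this program only through constant gates. So its description can be produced from $x$ in constant depth.

*Running the learner.* Choose a power of two
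$$T=\Theta\big(k^{(\alpha/\kappa+\zeta)/(1-\rho)}\big),$$
and take the stream of $T$ copies of $f_x$, with $b=\lceil c_0\log(2dT)\rceil$. For large $k$, its length satisfies $n\le k^C$, where $C$ does not depend on the learner. Use the learner from (a) with $\eta=\zeta/(2C)$. By convexity, its average prediction $\bar w$ satisfies
$$f_x(\bar w)-\min_{\mathcal W}f_x\le\frac{R(T)}T=O(T^{\rho-1}n^\eta)=O(k^{-\alpha/\kappa-\zeta/2}).$$
For large $k$, this is at most $m^{-1/\kappa}/32$. Reveal then recovers $\sigma_m$, which tells us whether $x\in L$.

The resulting circuit family is uniform and has polynomial size. Since $\delta/(1-\rho)<\kappa\le2$, its depth is
$$O(T^\delta n^\eta)+\mathrm{polylog}(k)=O(k^{\beta\alpha+3\zeta}).$$

*Iterating the saving.* Let $\alpha_L$ be the infimum of the positive depth exponents of polynomial-size circuit families for $L$. It is finite because $L\in\mathsf P$. The construction applies to every such family, so $\alpha_L\le\beta\alpha_L$. Hence $\alpha_L=0$, which is (c). ∎

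The theorem also holds for randomized learners and expected regret, with bounded-error randomized circuits in (c). Regret on a constant stream is nonnegative, so Markov's inequality gives (2) with probability $1-o(1)$. For the converse, amplify each output bit until the total failure probability is at most $1/T$, and replace infeasible outputs by a fixed feasible point.

To see what the theorem says, consider its two alternatives. In the optimistic one, (c) holds. Then $\mathsf P\subseteq\mathsf{DSPACE}(k^\eta)$ for every $\eta>0$ (Borodin, 1977), and the space hierarchy theorem gives $\mathsf P\ne\mathsf{PSPACE}$. This would go far beyond the square-root-space simulation of time by Williams (2025).

In the other alternative, Table 1 is exact. For Lipschitz losses, a speedup of $N=T^s$ with $0<s<1$ forces $\rho\ge(1+s)/2$. This is the regret $\sqrt{NT}$ of distributed mirror descent. At the optimal regret $\sqrt T$, there is no polynomial speedup at all. For smooth losses, the same regret takes parallel time $T^{1/4}$, up to subpolynomial factors. Our hard streams are constant, so the lower bounds also apply to i.i.d. data.

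## 5. Offline Training

The meta-algorithm also applies without convexity. In the **stationarity problem**, a function $f:\mathbb R^d\to\mathbb R$ has a $1$-Lipschitz gradient, and $\{f\le f(0)\}$ lies in the unit ball. Given a program for $f$ on that ball, we seek a point of the ball with $\|\nabla f\|_2\le\varepsilon$. Gradient descent takes $O(\varepsilon^{-2})$ steps, so we assign this problem $\kappa=2$.

In this section, $1/\varepsilon$ is an integer given in unary, and it replaces $T$ in the requirement on $b$.

**Theorem 5.1.** Consider $\varepsilon$-minimization in a class of Table 1, or the stationarity problem. Let $0\le\kappa'<\kappa$. Suppose that, for every $\eta>0$, polynomial-size circuits of depth $O(\varepsilon^{-\kappa'}n^\eta)$ solve the problem. Then statement (c) holds.

*Proof.* It suffices to recover a chain of length $m$ from a solution with $\varepsilon=\Theta(m^{-1/\kappa})$. The proof of Theorem 4.2 then applies with $\beta=\kappa'/\kappa$. Theorem 3.1 does this in the convex cases.

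For stationarity, we adapt the function of Carmon et al. (2020). Put
$$\psi(x)=\int_{-\infty}^x\min\{1,(2-|s|)_+\}\,ds,\qquad\varphi(x)=\tfrac13\psi(16x-6).$$
Both functions are nondecreasing and piecewise quadratic. We have $0\le\psi\le3$ and $\psi'=1$ on $[-1,1]$. Also $\varphi=0$ on $(-\infty,1/4]$ and $\varphi=1$ on $[1/2,\infty)$. With $\xi_0=1$ and $\xi_i=\langle v_i,y\rangle/\sqrt d$, define
$$F(y)=\tfrac12\|y\|_2^2-\sum_{i=1}^m\varphi(\xi_{i-1})\psi(\xi_i),\qquad f(w)=\frac{F(4\sqrt m\,w)}{2^{13}m}.$$

In the coordinates $\xi_i$, the Hessian of the sum is tridiagonal wherever it exists. Its diagonal entries are at most $257$ in absolute value, and its other entries are at most $16/3$. So $\nabla F$ is $512$-Lipschitz and $\nabla f$ is $1$-Lipschitz. The sublevel condition follows from $F(0)\le0$ and $F(y)\ge\|y\|_2^2/2-3m$.

Take $\gamma=1/(4\sqrt m)$ and $u=\sqrt d\,w$, so that $\xi_i=4\sqrt m\,a_i(u)$. The $i$th summand and its gradient vanish unless $i=1$ or $i-1$ is visible. To evaluate $f$, run Reveal and then apply $\mathsf{Next}$ in parallel to $\sigma_0$ and to every visible $\sigma_i$ with $i<m$. For the chain in Theorem 4.2, this is in $\mathsf{NC}$.

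Suppose $i$ is the first index with $\xi_i<1/2$. The derivative of $F$ in direction $v_i/\sqrt d$ is then at most $\xi_i-\psi'(\xi_i)<-1/2$. Hence $\|\nabla f(w)\|_2\le2^{-12}m^{-1/2}$ forces $\xi_i\ge1/2$ for all $i$. At such a point, every index is visible. ∎

Theorem 3.1 also bears on total running time, because its program calls $\mathsf{Next}$ only once. Consider puzzles of $\ell$ bits, each with a unique $\ell$-bit solution. Suppose we are given a verifying circuit of size $V$ and a solving circuit of size $C$.

**Corollary 5.2.** There is an absolute constant $c_1>0$ with the following property. Fix a class of Table 1 and $0\le\kappa'<\kappa$. Suppose a random-access algorithm finds $\varepsilon$-minimizers in time $O(n\varepsilon^{-\kappa'})$ for programs of any depth. If $m\ell V\le C^{c_1}$, then any $m$ puzzles can be solved in total time $\widetilde O(Cm^{\kappa'/\kappa})$.

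*Proof.* Repeat puzzles to make $m$ a power of four, and let $\sigma_i$ be the solution of the $i$th. The circuits $\mathsf{Check}$ and $\mathsf{Next}$ select this puzzle and run the verifier and the solver, respectively. For small $c_1$, the program of Theorem 3.1 has length $\widetilde O(C)$. Writing it and running Reveal take time $\widetilde O(C)$. Minimize with $\varepsilon=m^{-1/\kappa}/32$. ∎

Thus a polynomial saving over the running time of gradient descent or Nesterov's method would amortize every sufficiently expensive proof of work with unique solutions.

## 6. Conclusions and Future Work

For general convex losses, the tradeoff of distributed mirror descent is optimal unless all polynomial-time computation admits arbitrarily large polynomial speedups. Sharing the data and reading the code of the loss do not change this. The corresponding statements hold for strongly convex and smooth losses, and for offline training.

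Two questions remain outside our analysis. First, the hard losses have dimension polynomially larger than the number of steps. Some such restriction is necessary, because speedups exist in moderate dimension, but we have not located the threshold. Second, our theorems concern whole classes of losses. Particular families, such as hinge losses of linear predictors, admit faster methods, and we do not determine their exponents.
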